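\documentclass[letter]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools,enumerate,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bj}{\bm{j}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Achieving Capacity on an Open Set of Channels with Group Codes over Any Finite Nilpotent Group}
\author{Claude}
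\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that group codes over a finite group $G$ achieve Shannon capacity on some nondegenerate $G$-symmetric channel if and only if $G$ is nilpotent.
Here, nondegenerate means that the overlap matrix is nonsingular and has positive entries.
For nilpotent $G$, capacity is achieved with vanishing block error whenever the capacities of the successive digits of the input are positive and increase rapidly enough, and this covers an open set of channels.
The main step is a construction, over every prime field, of linear codes whose duals correct random erasures at a positive rate and whose Schur powers of a prescribed order correct random erasures at a rate close to one.
\end{abstract}

\section{Introduction}

Group codes were introduced by Slepian, first for binary channels~\cite{Slepian56} and then for the Gaussian channel~\cite{Slepian68}.
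In the form studied by Forney~\cite{Forney91} and Loeliger~\cite{Loeliger91}, a group code is a subgroup of $G^N$, where $G$ is a finite group of channel symmetries.
These codes achieve capacity when $G$ is the additive group of a finite field~\cite{Elias55,Dobrushin63}.
In 2009, Como and Fagnani determined their largest achievable rate for every finite abelian group~\cite{Como09}.

Much less is known for non-abelian groups.
Results from the 1990s show that natural classes of these codes have poor minimum distance~\cite{Forney92,Interlando96}.
Later work either relaxed the group structure~\cite{Sahebi12} or gave upper bounds without matching constructions~\cite{Arpasi20}.
In 2023, Reeves and Pfister developed a framework for proving that group codes achieve capacity and applied it to generalized Reed--Muller codes~\cite{RP23} (see also~\cite{Pfister26}).
Their definitions allow any finite group, and they point out that the group matched to a symmetric channel may be non-abelian.
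This raises the question of which finite groups can support capacity-achieving group codes at all.

Every group succeeds on the noiseless channel and on the useless channel.
We exclude such cases by calling a channel \emph{nondegenerate} if its overlap matrix~\cite{RP23} is nonsingular and has positive entries.
The question then has a complete answer.
The remaining terms are defined in Sections~\ref{sec:channels} and~\ref{sec:codes}.

\begin{theorem}\label{thm:main}
For a finite group $G$ with $|G|\ge2$, the following are equivalent:
\begin{enumerate}[(i)]
\item $G$ is nilpotent;
\item group codes over $G$ achieve capacity on the channel $Y=XZ$ for every noise distribution in some nonempty open set of pmfs on $G$;
\item group codes over $G$ achieve capacity on at least one nondegenerate channel matched to $G$.
\end{enumerate}
\end{theorem}

For example, the quaternion and dihedral groups of order $8$ have these properties.
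The necessity of nilpotence is elementary.
Our main contribution is its sufficiency, which follows from the next result.

\begin{theorem}\label{thm:nil}
Let $G$ be a finite nilpotent group with a standard digit expansion over the primes $p_1,\dots,p_s$.
There is a constant $\beta>|G|$, depending only on $|G|$, with the following property.
If a channel matched to $G$ has positive level capacities $c_1,\dots,c_s$ and
\begin{equation}\label{eq:growth}
c_j\le f(c_k)\coloneqq\exp\big(-\beta\ln^{\beta}(\beta/c_k)\big)
\end{equation}
whenever $j<k$ and $p_j=p_k$, then group codes over $G$ achieve capacity on this channel.
\end{theorem}

The proof rests on a statement about linear codes.

\begin{theorem}\label{thm:schur}
For every prime $p$ and integer $D\ge1$, there is an $\alpha>0$ with the following property.
For every $\epsilon\in(0,1)$, there is a family of linear codes $T$ over $\F_p$, containing the all-ones word, such that
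\begin{enumerate}[(i)]
\item the Schur power $T^{*D}$ corrects random erasures at rate $1-\epsilon$;
\item the dual $T^\perp$ corrects random erasures at rate $\delta=\exp(-\alpha\ln^{D+1}(3/\epsilon))$.
\end{enumerate}
\end{theorem}

Some restriction on the channel is needed for every non-abelian group (Remark~\ref{rem:bit}).
We do not determine the exact set of good channels, and our constant $\beta$ is very large.
For particular groups, a much milder condition suffices.

\begin{theorem}\label{thm:uni}
Let $q$ be the square of a prime power and let $G$ be the group of upper unitriangular $r\times r$ matrices over $\F_q$.
Group codes over $G$ achieve capacity on every matched channel whose level capacities satisfy
\[
c_{ik}\ge c_{ij}+c_{jk}+\frac{\ln q}{\sqrt q-1},\qquad 1\le i<j<k\le r.
\]
\end{theorem}

To explain the proof of Theorem~\ref{thm:nil}, we note that multiplication in a $p$-group is digitwise addition with polynomial carries.
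Thus, linear codes for the individual digits form a group code if each one contains a high Schur power of the previous ones.
These powers must be decodable, which rules out ordinary random codes.
We instead choose each code at random between two structured codes.
The smaller one contains the carries and is decodable.
The larger one has a decodable dual, and this makes its random subcodes good enough to achieve capacity.

Over a large field, algebraic geometry (AG) codes have both properties.
Taking traces to reach $\F_p$ introduces products of Frobenius conjugates, and most of these have degrees that are too large.
By Dirichlet's approximation theorem, however, each such product has small degree for an AG code defined over a suitable subfield.
We therefore use a tensor product with one factor for each product of conjugates.

\subsubsection*{Comparison with prior work}
We are not aware of a published proof of property (iii) in Theorem~\ref{thm:main} for any non-abelian group.
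The negative results in~\cite{Forney92,Interlando96} assume additional structure, such as an information set, that we do not impose.

Randriambololona used Frobenius conjugates of AG codes to construct good binary codes with good squares, and raised the question of higher powers~\cite{Randriam13}.
That construction uses concatenation with a fixed inner code, as do related constructions for secret sharing~\cite{CCCX09} and quantum codes~\cite{SanJose26}.
Concatenation creates parity checks of bounded weight, which part (ii) of Theorem~\ref{thm:schur} forbids.
Theorem~\ref{thm:schur} controls the dual together with a power of any order, but it concerns random erasures and makes no claim of linear minimum distance.

Several of our tools are borrowed.
Lemma~\ref{lem:multi} adapts multistage decoding~\cite{Imai77}.
The replacement argument for Lemma~\ref{lem:tensor} is modeled on the comparisons with erasure channels in~\cite{PW17,Sam20}.
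Lemma~\ref{lem:weight} is due to Samorodnitsky for $p=2$~\cite{Sam20,HSS21} and to Abawonse and H\k{a}z{\l}a for larger fields~\cite{AH25}, and we include a short proof.
The averaging over divisor classes in Lemma~\ref{lem:randomAG} goes back to Vl\u{a}du\c{t}~\cite{Vladut87}.

\subsubsection*{Notation}
Information and rates are measured in nats, and $[N]\coloneqq\{0,\dots,N-1\}$.
Words of length $N$ are written in boldface, $|\bx|$ is the Hamming weight, and $\one$ is the all-ones word.
For linear codes $A$ and $B$, the Schur product $A*B$ is the span of the coordinatewise products of their words, and $A^{*D}$ is the product of $D$ copies of $A$.
If $\one\in A$, then $A^{*D}$ contains all lower powers of $A$.

\section{Channels}\label{sec:channels}

\subsection{Matched Channels and the Overlap Matrix}

Let $W$ be a memoryless channel with input alphabet $G$, and let $W_x$ be the output distribution for input $x$.
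The channel is \emph{matched} to $G$ if $G$ acts measurably on the output space and $W_{gx}(gE)=W_x(E)$ for all $g,x\in G$ and all events $E$.
Up to Blackwell equivalence, this is the condition in~\cite[Def.~3]{RP23}.
For a subgroup $H$, let $I_H$ be the mutual information when the input is uniform on $H$ or, equivalently, on any left coset of $H$.
The capacity is $C=I_G$.

With $\bar W=\sum_xW_x$ and $\phi_x=dW_x/d\bar W$, the \emph{overlap matrix} is the Gram matrix
\[
Q_{x,x'}=\int\phi_x\phi_{x'}\,d\bar W .
\]
Thus, $W$ is nondegenerate exactly when the measures $W_x$ are linearly independent and no two of them are mutually singular.

\subsection{Digits and Level Capacities}

\begin{definition}[Digit expansion]
A \emph{digit expansion} of $G$ is a bijection $x\mapsto(x^{(1)},\dots,x^{(s)})$ onto a product of finite fields $\F_{q_1}\times\dots\times\F_{q_s}$ that maps the identity to zero and satisfies
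\begin{equation}\label{eq:carry}
(xy)^{(k)}=x^{(k)}+y^{(k)}+\Phi_k\big(x^{(<k)},y^{(<k)}\big)
\end{equation}
for some functions $\Phi_k$.
\end{definition}

Taking $x$ to be the identity shows that $\Phi_k(0,\cdot)=0$.
For a uniform input $X$ with output $Y$, the \emph{level capacities} are
\[
c_k\coloneqq I\big(X^{(k)};Y,X^{(<k)}\big).
\]
By the chain rule, they sum to $C$.

For unitriangular matrices, the digits are the entries $(i,j)$ with $i<j$, listed in any fixed order for which $j-i$ is nondecreasing.
Their level capacities are denoted by $c_{ij}$.

A finite nilpotent group has a central series $G=G_1>\dots>G_{s+1}=1$ whose factors have prime orders $p_1,\dots,p_s$.
Choose $g_k\in G_k\setminus G_{k+1}$ whose order is a power of $p_k$.
Each $x\in G$ is uniquely a product $g_1^{a_1}\cdots g_s^{a_s}$ with $a_k\in[p_k]$.
The \emph{standard} digit expansion is given by $x^{(k)}=a_k\in\F_{p_k}$.

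\begin{lemma}\label{lem:digits}
The standard expansion satisfies~\eqref{eq:carry}, and $\Phi_k$ depends only on the digits $j<k$ with $p_j=p_k$.
\end{lemma}

The channel $Y=XZ$, where the noise $Z\sim\mu$ is independent of $X$, is matched to $G$.

\begin{lemma}\label{lem:noise}
For every finite group, the channel $Y=XZ$ is nondegenerate for a dense set of pmfs $\mu$.
For any digit expansion, its level capacities are $c_k=\ln q_k-H(Z^{(k)}\mid Z^{(<k)})$.
\end{lemma}

\section{Codes}\label{sec:codes}

\subsection{Group Codes}

A \emph{group code} is a subgroup $\Gamma\le G^N$, and its rate is $\frac1N\ln|\Gamma|$.
We say that group codes \emph{achieve capacity} if, for each $R<C$, there are group codes of growing length and rate at least $R$ whose block-error probability under MAP decoding tends to zero.

Let $(U,S)$ be a pair of random variables with $U$ uniform on a finite field, and let $(\bU,\bS)$ consist of $N$ independent copies.
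The \emph{syndrome error} of a linear code $\cC$ for $(U,S)$ is the least probability of error in recovering $\bU$ from $\bS$ and the coset $\bU+\cC$.

\begin{lemma}\label{lem:multi}
Fix a digit expansion and a matched channel.
Let $\cC_k\subseteq\F_{q_k}^N$ be linear codes such that
\[
\Gamma=\{\bx\in G^N:\bx^{(k)}\in\cC_k\text{ for all }k\}
\]
is closed under multiplication.
Let $\epsilon_k$ be the syndrome error of $\cC_k$ for $U=X^{(k)}$ and $S=(Y,X^{(<k)})$.
Then, $\Gamma$ is a group code and some conjugate of $\Gamma$ in $G^N$ has block-error probability at most $\sum_k\epsilon_k$.
\end{lemma}

The converse uses the following two facts.

\begin{lemma}\label{lem:fitting}
A group code $\Gamma\le G^N$ with minimum distance at least $d$ has a nilpotent subgroup of index at most $|G|^{(N/d)\log_2|G|}$.
\end{lemma}

\begin{lemma}\label{lem:converse}
On a nondegenerate matched channel, consider group codes with growing length and vanishing block-error probability.
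Their minimum distances tend to infinity, and their rates are at most $\max_HI_H+o(1)$, where $H$ ranges over the nilpotent subgroups of $G$.
\end{lemma}

\begin{remark}\label{rem:bit}
A variation of the commutator argument in~\cite{Forney92} shows that a non-abelian $G$ fails on every nondegenerate matched channel with $C>\ln(|G|/2)$.
Suppose that $\Gamma$ has minimum distance at least two.
Let $H_i$ (resp.\ $H_i'$) be the group of values at position $i$ of the codewords that are trivial before (resp.\ after) $i$.
Then, $|\Gamma|=\prod_i|H_i|=\prod_i|H_i'|$.
The commutator of two such codewords, one of each kind, is supported on $\{i\}$, so $H_i$ commutes with $H_i'$.
Either both are proper, or one lies in the center, which has index at least four.
Hence, $|H_i||H_i'|\le|G|^2/4$ and $|\Gamma|\le(|G|/2)^N$.
\end{remark}

\subsection{Linear Codes and Random Erasures}

For a linear code $B\subseteq\F^N$ and $J\subseteq[N]$, let $B(J)$ be the subcode of words supported in $J$.
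Define
\[
h_B(t)\coloneqq\E[\dim B(J)],
\]
where $J$ contains each position independently with probability $t$.
This is the expected dimension of the ambiguity left by an erasure channel.
It is nondecreasing in $B$ and $t$, and it is unchanged if $B$ is replaced by its span over an extension field.

\begin{definition}[Correcting erasures]
A \emph{family} is a sequence of linear codes $B_n$ over a fixed finite field whose lengths lie between $n$ and a fixed polynomial in $n$.
It \emph{corrects (random erasures at) rate $t$} if $h_{B_n}(t)$ tends to zero faster than every negative power of $n$.
\end{definition}

The index $n$ will be omitted.
By Hoeffding's inequality, a family whose relative distance is at least $t'$ corrects every rate $t<t'$.
A family of zero codes corrects rate one.

For codes $B_1,B_2$ of lengths $N_1,N_2$, define
\[
B_1\boxplus B_2\coloneqq B_1\otimes\F^{N_2}+\F^{N_1}\otimes B_2=(B_1^\perp\otimes B_2^\perp)^\perp .
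\]
This operation is associative.

\begin{lemma}\label{lem:tensor}
For all $t_1,t_2\in[0,1]$, we have
\[
h_{B_1\boxplus B_2}(t_1t_2)\le N_2\,h_{B_1}(t_1)+N_1\,h_{B_2}(t_2).
\]
Thus, if a fixed number of families $B_1,\dots,B_m$ correct rates $t_1,\dots,t_m$, then $B_1\boxplus\dots\boxplus B_m$ corrects rate $t_1\cdots t_m$.
\end{lemma}

\begin{lemma}[\cite{Sam20,AH25}]\label{lem:weight}
For a linear code $B\subseteq\F_p^N$, $z\in[0,1]$, and $t=\log_p(1+(p-1)z)$, we have
\[
\sum_{\bx\in B}z^{|\bx|}\le p^{h_B(t)} .
\]
\end{lemma}

\subsection{Algebraic Geometry Codes}\label{sec:ag}

For every prime power $\ell$ and every $v\ge1$, the tower of Garcia and Stichtenoth~\cite{GS96} provides a curve over $\F_{\ell^2}$ with genus $g\le b\coloneqq\ell^v$ and more than $N\coloneqq(\ell-1)b$ rational points.
To obtain families, we take the least $v$ with $N\ge n$.

Fix distinct rational points $P_0,\dots,P_{N-1},P_\infty$ and write $\ev(\psi)=(\psi(P_i))_{i\in[N]}$.
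For $d\ge0$, let $\cE(d)$ be the image under $\ev$ of the Riemann--Roch space $\cL(dP_\infty)$.
We use the following standard facts~\cite{Stich09}.
The code $\cE(d)$ contains $\one$, it has minimum distance at least $N-d$, and its dual has minimum distance at least $d-2g+2$.
Also, $\cE(d)*\cE(d')\subseteq\cE(d+d')$.

The next lemma is needed only for Theorem~\ref{thm:uni}.

\begin{lemma}\label{lem:randomAG}
Let $q=\ell^2$.
Let $E$ be a random divisor whose support avoids $P_0,\dots,P_{N-1}$ and whose class is uniform among the classes of degree zero.
Let $\bu$ be independent of $E$ and uniform on $(\F_q^*)^N$.
For every integer $d\le2N$ and every $\bx\in\F_q^N$, the expected number of nonzero $\psi\in\cL(E+dP_\infty)$ with $\bu*\ev(\psi)=\bx$ is $O(Nq^{d-g-N})$.
The implied constant depends only on $q$.
\end{lemma}

\section{Main Results}\label{sec:main}

\subsection{Achieving Capacity on One Level}

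The following lemma finds a capacity-achieving code between two given codes.

\begin{lemma}\label{lem:between}
Let $U$ be uniform on $\F_p$, where $p$ is prime, and let $c=I(U;S)>0$.
Let $A$ and $B$ be families over $\F_p$ with equal lengths such that
\begin{enumerate}[(i)]
\item $B$ corrects rate $1-c/(8p^4)$;
\item $A^\perp$ corrects rate $\min\{1,3pc\}$.
\end{enumerate}
Then, for each $R<c$, there are linear codes $\cC$ with $B\subseteq\cC\subseteq A+B$ and $\ln|\cC|\ge NR-O(1)$ whose syndrome error for $(U,S)$ tends to zero.
\end{lemma}

\begin{remark}
Take $B=0$ and let $A=T$ be the family in Theorem~\ref{thm:schur}.
Together with Lemma~\ref{lem:multi}, this shows that every channel matched to $\F_p$ with $0<C\le\delta/(3p)$ has capacity-achieving linear codes whose $D$-th Schur powers correct rate $1-\epsilon$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:schur}}

Set $M=8^D$.
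Let $e$ be the least positive multiple of $2\cdot M!$ for which
\[
\eta\coloneqq7D\,p^{-e/(4M)}\quad\text{satisfies}\quad e^D\eta\le\epsilon .
\]
Then, $e=O(\ln(3/\epsilon))$ with a constant that depends only on $p$ and $D$.
We work over $\K=\F_{p^e}$ and let $\sigma$ raise every coordinate of a word to the $p$-th power.
This map preserves weights, takes $\K$-linear codes to $\K$-linear codes, and commutes with Schur and tensor products.

First, we construct one code for each tuple $\bj=(j_1,\dots,j_D)\in[e]^D$.
By Dirichlet's simultaneous approximation theorem, there is an $m\in\{1,\dots,M\}$ such that every $mj_k/e$ is within $1/8$ of an integer.
Put $e'=e/m$, which is an even divisor of $e$, and $a=\lfloor e'/8\rfloor$.
Then,
\begin{equation}\label{eq:dirichlet}
j_k+a\equiv a_k\pmod{e'}\quad\text{with}\quad0\le a_k\le e'/4
\end{equation}
for $k=1,\dots,D$.
Use the curves of Section~\ref{sec:ag} with $\ell=p^{e'/2}$, which are defined over a subfield of $\K$.
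Let $A_{\bj}$ be the $\K$-span of $\cE(3b)$ and let
\[
B_{\bj}\coloneqq\sigma^{j_1}(A_{\bj})*\dots*\sigma^{j_D}(A_{\bj}).
\]

The dual of $A_{\bj}$ has relative distance at least $1/(\ell-1)$, so it corrects rate $p^{-e}$.
Since $A_{\bj}$ has a basis over $\F_{p^{e'}}$, it is invariant under $\sigma^{e'}$.
By~\eqref{eq:dirichlet}, the code $\sigma^a(B_{\bj})$ is therefore the product of the codes $\sigma^{a_k}(A_{\bj})$.
Each of these lies in the $\K$-span of $\cE(3bp^{a_k})$, and $p^{a_k}\le\sqrt\ell$.
Thus, the relative distance of $B_{\bj}$ is at least
\[
1-\frac{3D\sqrt\ell}{\ell-1}\ge1-\frac{6D}{\sqrt\ell}\ge1-\frac67\eta,
\]
and $B_{\bj}$ corrects rate $1-\eta$.

Next, we combine these $e^D$ families by defining
\[
\cA\coloneqq\bigotimes_{\bj\in[e]^D}A_{\bj},\qquad T\coloneqq\Tr(\cA),
\]
where the trace from $\K$ to $\F_p$ is applied coordinatewise.
The code $T$ is $\F_p$-linear and contains $\one$.

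Every word of $T$ lies in $\sum_{j\in[e]}\sigma^j(\cA)$.
It follows that
\[
T^{*D}\subseteq\sum_{\bj\in[e]^D}\sigma^{j_1}(\cA)*\dots*\sigma^{j_D}(\cA).
\]
The summand indexed by $\bj$ is a tensor product whose factor in direction $\bj$ equals $B_{\bj}$.
Hence, $T^{*D}$ is contained in the $\boxplus$-sum of the codes $B_{\bj}$.
By Lemma~\ref{lem:tensor}, it corrects rate $(1-\eta)^{e^D}\ge1-\epsilon$.

Finally, let $(\theta_i)$ and $(\theta_i')$ be trace-dual bases of $\K$ over $\F_p$.
The identity $\bx=\sum_i\theta_i'\Tr(\theta_i\bx)$ shows that the $\K$-span of $T$ contains $\cA$.
Hence, $T^\perp\subseteq\cA^\perp$, which is the $\boxplus$-sum of the codes $A_{\bj}^\perp$.
By Lemma~\ref{lem:tensor}, $T^\perp$ corrects rate $p^{-e^{D+1}}$.
This is at least $\delta$ for a suitable $\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:nil}}

Every function on $\F_p^m$ is a polynomial of degree at most $m(p-1)$.
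So, by Lemma~\ref{lem:digits}, each $\Phi_k$ is a polynomial over $\F_{p_k}$ of degree at most $D\coloneqq2s|G|$ in the earlier digits with the same prime.

For each level $k$, apply Theorem~\ref{thm:schur} with the prime $p_k$, the order $D^s$, and $\epsilon=c_k/(8p_k^4)$.
This gives a family $T_k$ of length $N_k$ whose dual corrects some rate $\delta_k$.
In view of the formula for $\delta$, we can choose $\beta$, depending only on $|G|$, so that
\begin{equation}\label{eq:beta}
3p_kf(c_k)\le\delta_k^s
\end{equation}
for every possible value $c_k\in(0,\ln p_k]$.

Our codes have length $N=N_1\cdots N_s$ and are indexed by $[N_1]\times\dots\times[N_s]$.
For each level $j$, let $A_j\subseteq\F_{p_j}^N$ be the tensor product whose factor in direction $k$ is
\[
\begin{cases}
T_k&\text{if $k>j$ and $p_k=p_j$,}\\
\F_{p_j}^{N_k}&\text{otherwise.}
\end{cases}
\]
These codes contain $\one$, and $A_j\subseteq A_k$ whenever $j<k$ and $p_j=p_k$.
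Let $k^-$ be the last level before $k$ with the same prime, and put
\[
B_k\coloneqq(A_{k^-})^{*D^{k-1}} .
\]
If there is no such level, let $B_k$ be the span of $\one$.

We now check the conditions of Lemma~\ref{lem:between} on each level.
The code $B_k$ lies in the $\boxplus$-sum of $T_k^{*D^s}$, in direction $k$, with zero codes in the other directions.
By Lemma~\ref{lem:tensor}, it corrects rate $1-c_k/(8p_k^4)$.
If $j$ is the last level with its prime, then $A_j^\perp=0$.
Otherwise, Lemma~\ref{lem:tensor} shows that $A_j^\perp$ corrects rate
\[
\prod_{k>j:\,p_k=p_j}\delta_k\ \ge\ \min_{k>j:\,p_k=p_j}\delta_k^s\ \ge\ 3p_jc_j,
\]
where the last step uses~\eqref{eq:beta} and~\eqref{eq:growth}.
Thus, for any $R_k<c_k$, there are linear codes
\[
B_k\subseteq\cC_k\subseteq A_k+B_k\subseteq(A_k)^{*D^{k-1}}
\]
with $\ln|\cC_k|\ge NR_k-O(1)$ and vanishing syndrome error on level $k$.

It remains to see that these codes define a group code.
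If $k$ is the first level with its prime, then $\Phi_k=0$.
Otherwise, every $\cC_j$ with $j<k$ and $p_j=p_k$ lies in $(A_{k^-})^{*D^{k-2}}$.
Applying $\Phi_k$ coordinatewise to words of these codes therefore gives a word of $B_k\subseteq\cC_k$.
By~\eqref{eq:carry}, the set $\Gamma$ in Lemma~\ref{lem:multi} is closed under multiplication.
That lemma gives group codes with vanishing block-error probability and rate at least $\sum_kR_k-o(1)$, and $\sum_kR_k$ can be arbitrarily close to $C$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Assume (i) and fix a standard expansion.
Choose $\gamma_s,\dots,\gamma_1\in(0,\ln2)$, in this order, so that $2\gamma_j\le f(\gamma_k/2)$ for all $j<k$.
Consider the noise distributions for which $\gamma_k/2<c_k<2\gamma_k$ for every $k$.
By Lemma~\ref{lem:noise}, they form an open set, and this set contains a distribution with independent digits.
Since $f$ is increasing on $(0,\beta)$, all of these channels satisfy~\eqref{eq:growth}.
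Theorem~\ref{thm:nil} now gives (ii).

The density statement in Lemma~\ref{lem:noise} shows that (ii) implies (iii).

Lastly, let $W$ be nondegenerate, let $X$ be uniform on $G$, and let $H$ be a proper subgroup.
Because the measures $W_x$ are linearly independent, distinct cosets of $H$ induce distinct output distributions.
Hence, $C-I_H=I(XH;Y)>0$.
If $G$ is not nilpotent, then Lemma~\ref{lem:converse} bounds the achievable rates away from $C$.
So, (iii) implies (i). \qed

\subsection{Proof of Theorem~\ref{thm:uni}}

Use the curves of Section~\ref{sec:ag} with $\ell=\sqrt q$.
By weak approximation, every divisor class of degree zero has a representative whose support avoids $P_0,\dots,P_{N-1}$.
Fix one for each class and draw $E_1,\dots,E_r$ uniformly from these.
Also, draw $\bu_1,\dots,\bu_r$ uniformly from $(\F_q^*)^N$, with all choices independent.
For fixed $\eta>0$ and $i<j$, define
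\begin{align*}
d_{ij}&=g+\lfloor N(c_{ij}-\eta)/\ln q\rfloor,\\
\cC_{ij}&=(\bu_j/\bu_i)*\ev\big(\cL(E_j-E_i+d_{ij}P_\infty)\big).
\end{align*}
Since $g\le N/(\sqrt q-1)$, the hypothesis gives $d_{ij}+d_{jk}\le d_{ik}$ for large $N$.
Thus, $\cC_{ij}*\cC_{jk}\subseteq\cC_{ik}$, and the set $\Gamma$ in Lemma~\ref{lem:multi} is closed under matrix multiplication.

Fix a level and write $c=c_{ij}\le\ln q$.
By Lemma~\ref{lem:randomAG}, the expected number of nonzero functions that are mapped to a given word is
\begin{equation}\label{eq:spread}
O(N)\,q^{-N}\exp(N(c-\eta)).
\end{equation}
Applying this to the zero word shows that evaluation is injective with probability tending to one.
In that case, Riemann's inequality gives $\ln|\cC_{ij}|\ge N(c-\eta)$.

By the law of large numbers, with probability tending to one, the posterior probability of $\bU$ given $\bS$ on this level is at least $q^{-N}\exp(N(c-\eta/2))$.
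Then, at most $q^N\exp(-N(c-\eta/2))$ words are at least as likely as $\bU$.
By~\eqref{eq:spread} and the union bound, the expected syndrome error tends to zero.
Some outcome of the random choices is therefore good on all levels.
Lemma~\ref{lem:multi} completes the proof, since $\eta$ is arbitrary. \qed

\appendices

\section{Proofs of Results in Section~\ref{sec:channels}}

\begin{proof}[Proof of Lemma~\ref{lem:digits}]
The first $k$ digits of an element depend only on its class modulo $G_{k+1}$.
In this quotient, $g_k$ is central of order $p_k$.
Let $x',y'$ be obtained from $x,y$ by setting the digits $k,\dots,s$ to zero.
Then,
\[
xy\equiv x'y'\,g_k^{x^{(k)}+y^{(k)}}\pmod{G_{k+1}},
\]
so~\eqref{eq:carry} holds with $\Phi_k=(x'y')^{(k)}$.
A finite nilpotent group is the direct product of its Sylow subgroups.
The projection onto the Sylow $p$-subgroup is a homomorphism that keeps the digits with $p_j=p$ and sets the others to zero.
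This gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The transition matrix has entries $\mu(x^{-1}y)$.
Its determinant is a polynomial in $\mu$ that is nonzero at a point mass.
Hence, for a dense set of pmfs, the matrix is nonsingular and has positive entries, and the channel is nondegenerate.

For a uniform input, $Z$ is independent of $Y$.
By~\eqref{eq:carry}, once $Y$ is given, $X^{(\le k)}$ and $Z^{(\le k)}$ determine each other.
Thus, $H(X^{(\le k)}\mid Y)=H(Z^{(\le k)})$.
Taking differences in $k$ gives the formula for $c_k$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:codes}}

\begin{proof}[Proof of Lemma~\ref{lem:multi}]
A nonempty subset of a finite group that is closed under multiplication is a subgroup.
Let $\bX$ be uniform on $G^N$ and give the receiver both $\bY$ and the coset $\Gamma\bX$.
Suppose that it has found $\bX^{(<k)}$.
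It can then select a word $\bm\gamma\bX$ in this coset with the same first $k-1$ digits as $\bX$.
Using~\eqref{eq:carry} and $\Phi_j(0,\cdot)=0$ inductively, we find that $\bm\gamma^{(<k)}=0$ and
\[
(\bm\gamma\bX)^{(k)}=\bm\gamma^{(k)}+\bX^{(k)} .
\]
So, the receiver knows $\bX^{(k)}+\cC_k$.
Decoding the levels in order recovers $\bX$ with error probability at most $\sum_k\epsilon_k$.

Given its coset, $\bX$ is uniform on that coset.
Thus, some coset $\Gamma\bu$, used as a code, has block-error probability at most $\sum_k\epsilon_k$.
Since the channel is matched, the left translate $\bu^{-1}\Gamma\bu$ has the same error probability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fitting}]
Let $K_i$ be the kernel of the projection of $\Gamma$ onto position $i$.
Let $\mathcal F_i$ be the set of centralizers in $\Gamma$ of the factors in a chief series of $\Gamma/K_i$.
This set has at most $\log_2|G|$ members.
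Each member contains $K_i$ and so has index at most $|G|$.

Suppose that $J\subseteq[N]$ has fewer than $d$ elements.
Then, $\bigcap_{i\notin J}K_i=1$.
Intersecting these kernels one at a time gives a normal series of $\Gamma$ with factors of the form
\[
L/(L\cap K_i)\cong LK_i/K_i,\qquad i\notin J,
\]
and these isomorphisms commute with conjugation by $\Gamma$.
By the Jordan--H\"older theorem for groups with operators, the centralizer of any chief factor of $\Gamma$ belongs to $\mathcal F_i$ for some $i\notin J$.

As $J$ is arbitrary, each such centralizer belongs to at least $d$ of the sets $\mathcal F_i$.
So, there are at most $(N/d)\log_2|G|$ distinct centralizers, and their intersection $F$ satisfies the index bound.
Intersecting $F$ with a chief series of $\Gamma$ gives a central series of $F$.
Hence, $F$ is nilpotent.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:converse}]
Let $\bX$ be uniform on $\Gamma$.
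For any subgroup $F\le\Gamma$, revealing $\bX F$ reduces the decoding problem, by left translation, to that of the code $F$.

Suppose that $F$ is generated by a nontrivial word of weight at most $d$.
Up to the choice of positions, there are finitely many such codes.
Each has positive error probability because no two of its output distributions are mutually singular.
So, the error probability of $\Gamma$ is at least a positive constant that depends only on $d$ and $W$.
This proves the first claim.

Now, Lemma~\ref{lem:fitting} gives a nilpotent subgroup $F$ with $\ln|\Gamma|\le\ln|F|+o(N)$.
Its coordinate projections $F_i$ are nilpotent subgroups of $G$.
By Fano's inequality and memorylessness,
\begin{align*}
\ln|F|=H(\bX\mid\bX F)&\le I(\bX;\bY\mid\bX F)+o(N)\\
&\le\sum_{i\in[N]}I_{F_i}+o(N).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
For any linear code $B$, the derivative $h_B'(t)$ is the sum over $i$ of the probability that some word of $B(J\cup\{i\})$ is nonzero at $i$.
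These events are increasing in $J$, so $h_B$ is convex.
Since $h_B(0)=0$, we have $h_B(t_1t_2)\le t_2h_B(t_1)$.

View the words of $B_1\boxplus B_2$ as $N_1\times N_2$ arrays.
For subspaces $V_j\subseteq\F^{N_1}$, $j\in[N_2]$, let $\kappa$ be the dimension of the space of codewords whose $j$-th column lies in $V_j$ for every $j$.
To start, let the $V_j$ be independent coordinate subspaces that include each coordinate independently with probability $t_1t_2$.
Then, $\E[\kappa]=h_{B_1\boxplus B_2}(t_1t_2)$.

Fix a complement $V$ of $B_1$ in $\F^{N_1}$.
One column at a time, we replace $V_j$ by an independent subspace that equals $V$ with probability $t_2$ and is zero otherwise.
To analyze one replacement, condition on all the other subspaces.
Let $B'$ be the space of $j$-th columns of the codewords that satisfy the constraints in the other columns.
Then, $B'\supseteq B_1$ and
\[
\kappa=\kappa\big|_{V_j=0}+\dim(V_j\cap B').
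\]
Before the replacement, the mean of the last term is
\[
h_{B'}(t_1t_2)\le t_2h_{B'}(t_1)\le h_{B_1}(t_1)+t_2\dim(B'/B_1).
\]
Afterwards, it is $t_2\dim(V\cap B')=t_2\dim(B'/B_1)$.
So, each replacement lowers $\E[\kappa]$ by at most $h_{B_1}(t_1)$.

We have $B_1\boxplus B_2=(B_1\otimes\F^{N_2})\oplus(V\otimes B_2)$.
Thus, the codewords with all columns in $V$ form the space $V\otimes B_2$.
After all $N_2$ replacements, it follows that $\E[\kappa]=\dim(V)\,h_{B_2}(t_2)$, which proves the inequality.
The statement about families follows by induction because all lengths are polynomial in $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
For $\bm z\in[0,1]^N$, let $J$ contain each position $i$ independently with probability $z_i$, and put
\[
F(\bm z)\coloneqq\E|B(J)|=\sum_{\bx\in B}\ \prod_{i:x_i\ne0}z_i .
\]
As a function of $z_i$, this has the form $F_0(1+z_iy)$ with $F_0\ge1$.
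Adding one position multiplies $|B(J)|$ by at most $p$, so $0\le y\le p-1$.
On this interval, $1+zy\le(1+y)^t$ because the right side is concave and equality holds at both endpoints.
Hence,
\[
\ln F\big|_{z_i=z}\le(1-t)\ln F\big|_{z_i=0}+t\ln F\big|_{z_i=1}.
\]
Applying this to every position in turn gives $\ln F(z,\dots,z)\le h_B(t)\ln p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:randomAG}]
Let $w=|\bx|$ and $d'=d-N+w$.
Only functions $\psi$ for which $\ev(\psi)$ has the same support as $\bx$ can contribute, and each does so with probability $(q-1)^{-w}$.
For such a function, the divisor
\[
\operatorname{div}(\psi)+E+dP_\infty-\sum_{i:x_i=0}P_i
\]
is effective, has degree $d'$, and avoids the $w$ points where $x_i\neq0$.
Given $E$, it determines $\psi$ up to a scalar.
Let $a$ be the total number of divisors with these three properties and let $h$ be the class number.
Since the class of $E$ is uniform, the expectation in the lemma equals $(q-1)^{1-w}a/h$.

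We may assume $d'\ge0$.
By the Euler product for the zeta function $\zeta$ of the curve, $a$ is the coefficient of $\tau^{d'}$ in $(1-\tau)^w\zeta(\tau)$, a series with nonnegative coefficients.
The Hasse--Weil theorem and the functional equation~\cite[Ch.~5]{Stich09} give
\[
\zeta(\tau)=\frac{L(\tau)}{(1-\tau)(1-q\tau)},\qquad L(\tau)=\prod_{i=1}^{2g}(1-\omega_i\tau),
\]
where $|\omega_i|=\ell$ and $L(1/q)=hq^{-g}$.
Take $\tau=(1-1/N)/q$.
Since $g\le N$,
\[
\frac{L(\tau)}{L(1/q)}\le\Big(1+\frac1{N(\ell-1)}\Big)^{2g}=O(1),
\]
and so $\zeta(\tau)=O(Nhq^{-g})$.
Because $d'\le2N$ and $w\le N$, we obtain
\[
\frac ah\le\frac{\tau^{-d'}(1-\tau)^w\zeta(\tau)}{h}=O(N)\,q^{d'-g}(1-1/q)^w .
\]
Multiplying by $(q-1)^{1-w}$ gives $O(Nq^{d-g-N})$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:between}]
Replacing $A$ by $A+B$ only shrinks its dual, so we assume $B\subseteq A$.
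Let $\nu$ be the posterior pmf of $U$ given $S$.
Its expected divergence from the uniform pmf is $c$.
Let $\nu_N$ be the posterior pmf of $\bU$ given $\bS$.
Call a nonzero word $\bx$ \emph{confusing} if $\nu_N(\bU+\bx)\ge\nu_N(\bU)$.
MAP decoding succeeds if $\cC$ contains no confusing word.

First, we treat the words of $B$.
For $a\in\F_p\setminus\{0\}$, put $Z_a=\sum_u\sqrt{\nu(u)\nu(u+a)}$.
Since $a$ generates $\F_p$, any two symbols $u,u'$ are joined by a path with fewer than $p$ steps of size $a$.
The Cauchy--Schwarz inequality along this path gives
\[
\big(\sqrt{\nu(u)}-\sqrt{\nu(u')}\big)^2\le2p(1-Z_a).
\]
It follows that $(\nu(u)-1/p)^2\le8p(1-Z_a)$ for every $u$.
Bounding the divergence by the $\chi^2$-divergence, we get
\[
\E[Z_a]\le z_1\coloneqq1-c/(8p^3).
\]
By the Bhattacharyya bound, $\bx$ is confusing with probability at most $z_1^{|\bx|}$.
Also, $\log_p(1+(p-1)z_1)\le1-c/(8p^4)$.
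Thus, condition (i) and Lemma~\ref{lem:weight} show that $B$ contains a confusing word with probability $o(1)$.

Next, we bound the posterior mass of the coset $\bU+A$.
Let $\hat\nu$ be the Fourier transform of $\nu$, normalized so that $\hat\nu(0)=1$.
For $a\ne0$, $|\hat\nu(a)|$ is at most the $\ell_1$ distance from $\nu$ to the uniform pmf.
Pinsker's inequality gives $\E|\hat\nu(a)|^2\le z_2\coloneqq\min\{1,2c\}$, and we have $\log_p(1+(p-1)z_2)\le\min\{1,3pc\}$.
Therefore,
\begin{align}
\E[\nu_N(\bU+A)]
&\overset{(a)}=\frac{|A|}{p^N}\sum_{\bx\in A^\perp}\ \prod_{i\in[N]}\E|\hat\nu(x_i)|^2\notag\\
&\le\frac{|A|}{p^N}\sum_{\bx\in A^\perp}z_2^{|\bx|}
\overset{(b)}\le(1+o(1))\frac{|A|}{p^N},\label{eq:mass}
\end{align}
where $(a)$ is Parseval's identity on $\F_p^N/A$ and $(b)$ follows from condition (ii) and Lemma~\ref{lem:weight}.
By Jensen's inequality, the left side is at least $\E[\nu_N(\bU)]\ge p^{-N}\exp(Nc)$.
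In particular, $|A|\ge\exp(NR)$ for large $N$.

Finally, let $m=\lceil\log_p(|A|\exp(-NR))\rceil$.
Choose a uniformly random linear map $A\to\F_p^m$ that vanishes on $B$, and let $\cC$ be its kernel.
Then, $B\subseteq\cC\subseteq A$ and $|\cC|\ge\exp(NR)/p$.
Each word of $A\setminus B$ belongs to $\cC$ with probability $p^{-m}\le\exp(NR)/|A|$.

Fix $R'\in(R,c)$.
By the law of large numbers, the event $\nu_N(\bU)\ge p^{-N}\exp(NR')$ has probability tending to one.
On this event, the number of confusing words in $A$ is at most
\[
\frac{\nu_N(\bU+A)}{\nu_N(\bU)}\le p^N\exp(-NR')\,\nu_N(\bU+A).
\]
By~\eqref{eq:mass}, the probability that this event occurs and $\cC\setminus B$ contains a confusing word is at most $(1+o(1))\exp(-N(R'-R))$.
So, the expected syndrome error tends to zero, and some choice of $\cC$ has the required properties.
\end{proof}

\end{document}
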